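# Fully Dynamic Influence Maximization beyond 1 − 1/e with Local Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain $k$ influential seeds while nodes and edges are inserted, deleted and reweighted. Yalavarthi and Khan obtain ratio $1-1/e$ under the maximum influence arborescence (MIA) model, with no update-time bound better than recomputation. For the independent cascade (IC) and linear threshold (LT) models they give heuristics. We improve the ratio and bound the update time in all three models.

Under MIA, with in-arborescences of at most $d$ nodes, a deterministic algorithm maintains ratio $1-(1-1/d)^d-\varepsilon$. Its worst-case time per affected arborescence is independent of $k$ and logarithmic in the graph size. Under IC and LT, a randomized algorithm maintains ratio $1-1/e+1/(100\Lambda)-\varepsilon$ in expected amortized time $\tilde O_\varepsilon(\min\{\Lambda,(n+m)/k\})$, where $\Lambda$ measures the size of one reverse cascade. This is polylogarithmic on subcritical networks, and on every network it is a factor $k$ faster, up to logarithms, than near-linear recomputation. Under SETH, neither term of the minimum can be replaced by a smaller power for all $k$.

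## 1 Introduction

Influence maximization asks for $k$ seed users who activate as many users as possible in expectation [2]. Since social networks change, one would like to repair a seed set rather than recompute it. The N-Family method of Yalavarthi and Khan [1] does so under the MIA model. Their main theorem says that it reproduces the Greedy solution and therefore has ratio $1-1/e$. However, the region it inspects can spread through all $k$ seeds, and it inherits Greedy's worst case even when all arborescences are tiny.

As an example, let $v$ be a celebrity, and let an edge entering $v$ be switched on and off repeatedly. Each switch may change the activation probabilities of much of the network, so the affected region is huge. Yet under IC or LT, once $v$ is a seed, the switches change nothing at all. This suggests two questions.

- How much of the affected region has to be processed, and when?
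- Can good seeds be selected without reading the rest of the graph?

**Affected region.** We process updates in batches. Under IC and LT, spare seeds placed on the updated nodes keep the solution good for $\Theta(\varepsilon k)$ updates. The updated nodes also form a feasible seed set, so they meet no more sampled cascades than an optimal set does. At the right sampling rate this is only $\tilde O_\varepsilon(k)$ cascades per batch, however influential the updated nodes are.

**Updating the seed nodes.** We replace Greedy by a procedure that nearly solves a concave relaxation and then rounds it. It reads only the cascades that meet the nodes it picks.

**Our contributions.**

- Under MIA, we obtain a ratio strictly above $1-1/e$ with a deterministic worst-case update time (Theorem 1). For $d=3$ the ratio is $19/27-\varepsilon\approx0.70$, whereas that of N-Family can be arbitrarily close to $1-1/e\approx 0.63$.
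- Under IC and LT, we bound both the ratio and the update time for arbitrary sequences of insertions and deletions (Theorem 2). We know of no earlier fully dynamic algorithm with a constant ratio that is provably faster than recomputation by a polynomial factor.
- On subcritical networks, we obtain a ratio above $1-1/e$ in polylogarithmic update time, for all degrees and all $k$ (Corollary 1).

Table 1 summarizes the results. Throughout, $\rho_j=1-(1-1/j)^j$.

| Method | Model | Updates | Ratio | Update time |
|---|---|---|---|---|
| N-Family [1] | MIA | all | $\rho_k\to1-1/e$ | no bound below recomputation |
| Peng [4] | IC, LT | insertions | $1-1/e-\varepsilon$ | $\tilde O(k)$ amortized |
| Rerunning [5, 6] | IC | all | $1-1/e-\varepsilon$ | $\tilde O(n+m)$ |
| **Theorem 1** | MIA | all | $\rho_{\min\{d,k\}}-\varepsilon$ | $O(rd^3\theta^{-1}\log n)$ worst case |
| **Theorem 2** | IC, LT | all | $1-1/e+\frac1{100\Lambda}-\varepsilon$ | $\tilde O(\min\{\Lambda,\frac{n+m}k\})$ amortized |

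*Table 1: Bounds for fixed $\varepsilon$. Here $\theta$ is the MIA threshold, and $r$ is the number of in-arborescences that contain the updated node.*

## 2 Related Work

Kempe et al. [2] applied the greedy analysis of [18] to the IC and LT models, and Chen et al. [3] introduced the MIA model. All constants above $1-1/e$ are NP-hard to achieve for maximum coverage [19], and hence under IC and MIA. A surplus over $1-1/e$ must therefore depend on some parameter of the instance.

Borgs et al. [7] introduced reverse reachable sketches. Tang et al. [8] choose the sample size by halving a guess of the optimum, as we do. Guo et al. [9] sample live edges without scanning all in-edges, and stop searches at preselected seeds. Seddighin [5] and Zhang [6] recently obtained static running time $\tilde O_\varepsilon(n+m)$. We borrow capped searches from both, and cost-weighted random seeds from Zhang.

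For evolving graphs, Ohsaka et al. [10] and Yang et al. [11] repair sketches through an inverted index, which we also use. They extract seeds by running Greedy on the whole sample. Dynamic submodular maximization [12] keeps the function fixed and changes the ground set, so it does not model edge updates.

The closest works are [1] and Peng [4]. Peng obtains amortized time $\tilde O_\varepsilon(k)$ for insertions only. He also shows that, with deletions, a constant ratio requires time $n^{1-o(1)}$ in general under the Strong Exponential Time Hypothesis (SETH). Theorem 2 shows that, on sparse graphs, this barrier needs both a small budget and very large reverse cascades.

The static ratio $\rho_d$ for coverage with frequency $d$, and pipage rounding, are due to Ageev and Sviridenko [13]. Our fractional solver is in the spirit of Young's oblivious rounding [14]; see [15] for a multiplicative-weights solver for the same relaxation. The feature we need in addition is that untouched sets cost nothing. Periodic recomputation of a stable objective, and its background execution, follow Gupta and Peng [16].

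## 3 Preliminaries

Nodes have identifiers in $[n]$, where $n\ge2$ and $1\le k\le n$. An influence graph $\mathcal G(V,E,P)$ has present nodes $V\subseteq[n]$, at most $m$ edges, and probabilities $P:E\to(0,1]$. Absent identifiers are isolated and are ignored if they occur in a seed set. Real arithmetic and uniform random draws take unit time. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$, and $\tilde O_\varepsilon$ also hides powers of $1/\varepsilon$.

### 3.1 Influence Maximization in Static Graphs

Each model gives every node $z$ a random *reverse reachable (RR) set* $R_z$, consisting of the nodes that reach $z$ along live edges. The influence spread and its optimum are
$$\sigma(S)=\sum_{z\in V}\Pr[R_z\cap S\ne\emptyset],\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma(S).$$

**MIA model.** The in-arborescence $T_z$ is the union of the most probable paths into $z$ whose probability is at least $\theta$. Ties are broken by number of edges and then lexicographically. Each edge $e$ of $T_z$ is live independently with probability $P_e$, and $R_z$ is computed inside $T_z$.

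**IC and LT models.** Every node $y$ independently draws a list $A_y$ of live in-neighbors [2]. Under IC, each $u$ is included independently with probability $P_{uy}$. Under LT we have $\sum_uP_{uy}\le1$, and at most one in-neighbor is included, namely $u$ with probability $P_{uy}$.

We use two elementary facts. First, let $f(S)=\sum_i\Pr[R_i\cap S\neq\emptyset]$ for any random sets $R_i$. Choosing a random $j$-subset of $A$ shows that
$$\max_{|S|\le j}f(S)\ \ge\ \min\{1,j/|A|\}\,f(A).\tag{1}$$
Second, $\rho_j$ decreases with $j$, and
$$\rho_j\ge1-\frac1e+\frac1{2ej}.\tag{2}$$
Both claims about $\rho_j$ follow from $j\ln(1-\frac1j)=-1-\sum_{i\ge1}\frac1{(i+1)j^i}\le-1+\ln(1-\frac1{2j})$.

### 3.2 Influence Maximization in Dynamic Graphs

An *update* inserts or deletes an isolated node $v$, or inserts, deletes or reweights an edge $uv$. We call $v$ the *head* of the update. A node with incident edges is inserted or deleted edge by edge.

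**Problem 1.** Starting from the empty graph, maintain after every update an explicit set of at most $k$ seeds whose spread is as large a fraction of the current $\mathrm{OPT}$ as possible.

## 4 Approximate Solution: MIA Model

Let $d$ be a known bound on the number of nodes in every $T_z$ at all times. All proofs are in the Appendix.

### 4.1 Finding Affected Regions

For an edge update with head $v$, let $r=|\{z:v\in T_z\}|$. This is the size of the out-arborescence of $v$. For a node update, let $r=1$.

**Lemma 1.** An update changes at most $r$ in-arborescences. They can be found and recomputed in time $O(rd^2\log n)$.

### 4.2 Updating the Seed Nodes

We describe the solver for any finite family of random nonempty sets $R_i$, since Section 5 uses it too. Let $f(S)=\sum_i\Pr[R_i\cap S\ne\emptyset]$, let $\kappa$ be a budget, and let $f^*=\max_{|S|\le\kappa}f(S)$. For a vector $x$, write $x(R)=\sum_{u\in R}x_u$.

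Fix an integer $H\ge1$, and put $M=H^2$ and $g(s)=\min\{1,\max\{0,1-s/H\}\}$. A node may be picked several times, and $X_u$ counts its picks. The *score* of $u$ in round $t$ is
$$\Gamma_t(u)=\sum_i\mathbb E\big[\mathbf 1\{u\in R_i\}\;g(X(R_i)-t)\big].$$

**Algorithm 1: Solve$(\kappa,H)$**

1. Set $X=0$.
2. For $t=0,\dots,M-1$, repeat $\kappa$ times: pick a node $u$ of maximum score $\Gamma_t(u)$ and increment $X_u$. End the round early if all scores are zero.
3. Set $x_u=\min\{1,X_u/M\}$.
4. Return the set $S$ obtained from $x$ by pipage rounding (Appendix B).

For $H=1$ the score is the marginal gain, so Algorithm 1 is Greedy.

**Lemma 2.** Algorithm 1 returns at most $\kappa$ nodes, and
$$\sum_i\mathbb E\min\{1,x(R_i)\}\ge\Big(1-\frac2H\Big)f^*,\qquad f(S)\ge\sum_i\mathbb E\big[\rho_{|R_i|}\min\{1,x(R_i)\}\big].$$

Intuitively, a set keeps its full weight until it has been hit more than once per round. The algorithm therefore spreads its hits evenly.

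The *support* of member $i$ is the set of nodes that can occur in $R_i$. The *index* of the family stores, for each node $u$, the list $I_u$ of members whose support contains $u$. It also stores a priority queue of the nodes, keyed by $f(\{u\})$. A member is *touched* if its support contains a picked node.

**Lemma 3.** Let $J$ be the set of touched members. Given the index, Algorithm 1 can compute $S$ and $f(S)$, and leave the index unchanged, in time

- (a) $O((1+|J|)\,d^3M^3\log n)$ if the members are given by arborescences with at most $d$ nodes;
- (b) $O((1+\sum_{i\in J}|R_i|)\,M\log n)$ if the members are explicit deterministic sets.

The reason is that an untouched member has weight $g(-t)=1$ in every round, so the index already contains its contribution.

### 4.3 Performance Guarantee

Replacing one arborescence changes the spread of any set by at most $1$. A solution thus survives $\Theta(\varepsilon\,\mathrm{OPT})$ replacements. This is long enough to compute the next one in the background, because at most $M\cdot\mathrm{OPT}/\theta$ arborescences are touched.

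**Theorem 1.** Let $h=\min\{d,k\}$ and $0<\varepsilon\le1/2$. Under the MIA model, a deterministic algorithm maintains a set $S$ of at most $k$ seeds with
$$\sigma(S)\ge(\rho_h-\varepsilon)\,\mathrm{OPT}.$$
After $O(n)$ initialization, each update takes worst-case time $O(r\,d^3\varepsilon^{-9}\theta^{-1}\log n)$. For $\varepsilon=1/(12h)$, the ratio is at least $1-1/e+1/(10h)$.

No method that reproduces Greedy has this guarantee, as the standard tight instance for Greedy shows.

**Example 1.** Let $k\geq3$, $C=k^k$ and $p=1-1/k$. Take nodes $u_1,\dots,u_k$ and $v_1,\dots,v_k$. Each pair $u_i,v_j$ has $Cp^{j-1}/k$ common leaves. Each $u_i$ also has $Cp^k$ private leaves, and each $v_j$ has one. All edges point to the leaves and have probability $1$, so $d=3$.

After $v_1,\dots,v_{j-1}$ are chosen, $v_j$ gains $Cp^{j-1}+2$, while each $u_i$ gains $Cp^{j-1}+1$. Greedy therefore selects the $v_j$ and reaches $kC\rho_k+2k$ nodes, whereas the $u_i$ reach more than $kC$. Its ratio tends to $1-1/e$. Theorem 1 guarantees $19/27-\varepsilon$.

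## 5 Approximate Solution: IC and LT Models

Under IC and LT, the update time need not depend on how many nodes the head influences. Define
$$w_y=1+\sum_uP_{uy},\qquad \mathrm{vol}(R)=\sum_{y\in R}w_y.$$
Let $W$ be a known bound on $\mathrm{vol}([n])$ at all times. One can always take $W=n+m$, and under LT one can take $W=2n$.

**Definition 1 (Cascade width).** A number $\Lambda\ge1$ is a *cascade width* of an update sequence if every graph in the sequence satisfies
$$\sum_{z\in V}\mathbb E\big[(\mathrm{vol}(R_z)-\Lambda)^+\big]\le k\Lambda.$$

Any upper bound on the volumes of RR sets is a cascade width, but rare larger sets are allowed. The algorithm does not need to know $\Lambda$.

### 5.1 Hiding Updates with Spare Seeds

**Lemma 4.** Suppose that $\mathcal G'$ arises from $\mathcal G$ by updates whose heads lie in $U$. Then for every $S$,
$$|\sigma_{\mathcal G'}(S\cup U)-\sigma_{\mathcal G}(S\cup U)|\le|U|.$$

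This holds because edges entering a seed are irrelevant. The argument does not apply to MIA, where such an edge can reroute maximum influence paths.

### 5.2 Maintaining Sketches

For a sufficiently large constant $c$, set
$$\delta=\frac\varepsilon{15},\quad b=\lfloor\delta k\rfloor,\quad \lambda=c\ln\frac n\varepsilon,\quad L=\frac\lambda{\delta^2},\quad \tau=\frac{\lambda W}{\max\{b,1\}},\quad H=\Big\lceil\frac2\delta\Big\rceil.$$
Note that $1\le\tau=\tilde O(W/(\varepsilon k))$.

**Sketches.** A sketch is the record of a reverse breadth-first search from a uniformly random root in $[n]$. When the search *examines* a node $y$, it adds $w_y$ to a running total. If the total exceeds $\tau$, the search stops and the sketch is *large*. Otherwise, it draws and stores $A_y$ and enqueues the new nodes in increasing order. If the search finishes, the sketch is *small* and holds a whole RR set.

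**Levels.** The levels are $\gamma=k,2k,4k,\dots$, up to the first value that is at least $n$. Level $\gamma$ holds $N_\gamma=\lceil nkL/\gamma\rceil$ independent sketches whose roots never change. It also keeps:

- the index of its small sketches with present roots;
- the number $\ell$ of its large sketches;
- for every node, the list of sketches that examine it;
- the set $U_\gamma$ of heads of the updates since its last repair.

**Repairing a level.** Rerun every sketch that examines a node of $U_\gamma$, and then empty $U_\gamma$. A rerun reuses that sketch's stored lists $A_y$ for $y\notin U_\gamma$, and draws any other list it needs afresh. Only the new record is kept.

### 5.3 Updating the Seed Nodes

The output is $S_0\cup U$, where $U$ is the set of heads since the last rebuild. Initially both sets are empty. At every $(b+1)$-th update, we run Algorithm 2 and empty $U$. Since $|S_0|\le k-b$ and $|U|\le b$, the output is feasible.

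**Algorithm 2: Rebuild**

1. If $|V|\le k-b$, set $S_0=V$ and stop.
2. Visit the levels in decreasing order of $\gamma$. At level $\gamma$:
   - repair the level;
   - run Solve$(k-2b,H)$ on its small sketches with present roots, obtaining $S$;
   - set $\mathrm{est}=\frac n{N_\gamma}(f(S)+\ell)$;
   - leave the loop if $\mathrm{est}\ge2\gamma$ or $\gamma=k$.
3. Let $B$ consist of $b$ independent draws from $[n]$, with probabilities proportional to $w$. Set $S_0=S\cup B$.

**Lemma 5.** Fix the update sequence and a level $\gamma$, and condition on all random choices at higher levels. After each repair of level $\gamma$, its sketches are distributed as independent fresh sketches of the current graph.

**Lemma 6.** Let $\alpha=1-1/e+1/(100\Lambda)$. With probability at least $1-n^{-3}$, a rebuild returns $S_0$ with $\sigma(S_0)\ge(\alpha-7\delta)\mathrm{OPT}$.

**Lemma 7.** The first $t$ updates take expected total time $\tilde O(t\,M^2L\,\delta^{-1}\min\{\Lambda,\tau\})$.

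The decreasing order of the visits matters twice. First, the times at which a level is repaired do not depend on that level's randomness. Second, with high probability a level is repaired only when $\mathrm{OPT}=O(\gamma)$. At such a time, any $k$ nodes meet only $O(kL)$ of its sketches.

### 5.4 Performance Guarantee

**Theorem 2.** Let $0<\varepsilon\le1/2$. Under the IC and LT models, there is a randomized algorithm with the following guarantee for every fixed update sequence of cascade width $\Lambda$. After each update, with probability at least $1-n^{-3}$, its set $S$ of at most $k$ seeds satisfies
$$\sigma(S)\ge\Big(1-\frac1e+\frac1{100\Lambda}-\varepsilon\Big)\mathrm{OPT}.$$
Initialization takes time $\tilde O(n\varepsilon^{-2})$, and the expected amortized update time is
$$\tilde O\Big(\varepsilon^{-7}\min\Big\{\Lambda,\frac W{\varepsilon k}\Big\}\Big).$$
For ratio $1-1/e-\varepsilon$, the factor $\varepsilon^{-7}$ improves to $\varepsilon^{-3}$.

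**Corollary 1 (Subcritical networks).** If $\sum_uP_{uy}\le1-\eta$ for every node $y$ at all times, where $0<\eta<1$, then one can take $\Lambda=O(\eta^{-2}\log n)$. For constant $\eta$, ratio $1-1/e+\Omega(1/\log n)$ can thus be maintained in polylogarithmic expected amortized time.

**Corollary 2 (Adaptive updates).** Even if updates depend on earlier outputs, ratio $1-1/e-\varepsilon$ can be maintained in expected amortized time $\tilde O(\varepsilon^{-4}W/k)$, with the same success probability.

Peng's lower bound [4] limits further improvement. We restate it in terms of $W$.

**Proposition 1 (after Peng).** Assume SETH for randomized algorithms, and fix $\alpha_0,\eta\in(0,1)$. Under IC with $k=1$, no algorithm with initialization time $n^{1+o(1)}$ and expected amortized update time $O(W^{1-\eta})$ has ratio $\alpha_0$ with probability $2/3$ after each update.

Since $W$ is always a cascade width, neither $\Lambda$ nor $W/k$ in Theorem 2 can be replaced by a smaller power in a bound valid for all $k$.

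## 6 Conclusions

Seed sets with a ratio above $1-1/e$ can be maintained under MIA, IC and LT in time governed by local parameters. Our results are theoretical, and we have not optimized the powers of $d$ and $1/\varepsilon$. We leave two questions open. The first is whether the $\tilde O_\varepsilon(\Lambda)$ bound can be made worst-case or robust to adaptive updates. The second is whether $W/k$ is optimal when $k$ is polynomial in $n$.

## Appendix A: Proof of Lemma 1

A node update creates or removes one singleton tree. Now consider an update of the edge $uv$.

The tree $T_z$ is determined by the simple paths into $z$ of probability at least $\theta$. Suppose that such a path uses $uv$, before or after the update. Its suffix from $v$ has probability at least $\theta$ and uses no edge entering $v$. Hence $v\in T_z$ both before and after the update. We find these $r$ trees by keeping, for each node, the list of trees that contain it.

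Keep the in-edges of every node sorted by decreasing probability, and recompute $T_z$ by Dijkstra's algorithm. Stop each scan at the first edge that brings the path probability below $\theta$. Every other scanned edge has both ends in $T_z$, so $O(d^2)$ edges are scanned. ∎

## Appendix B: Proof of Lemma 2

**The fractional solution.** Define $\Phi$ on the integers by $\Phi(0)=0$ and $\Phi(s+1)-\Phi(s)=g(s)$. Then $\Phi(s)=s$ for $s\le0$, and $\Phi(s)\le\min\{s,H\}$ for all $s$. Put
$$\Psi_t(X)=\sum_i\mathbb E\big[t+\Phi(X(R_i)-t)\big].$$
Initially $\Psi_0(0)=0$. Picking $u$ in round $t$ increases $\Psi_t$ by exactly $\Gamma_t(u)$.

Let $O$ attain $f^*$, and let $\chi_i=\mathbf 1\{R_i\cap O\ne\emptyset\}$. Let $X'$ be the vector at the end of round $t$, and let $s_i=X'(R_i)-t$.

Scores do not increase within a round. So the round increases $\Psi_t$ by at least $\kappa$ times the largest final score. This also holds if the round ends early, since that score is then zero. The increase is therefore at least the sum of the final scores of the nodes of $O$, which is at least $\sum_i\mathbb E[\chi_i\,g(s_i)]$.

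Advancing to the next round adds
$$\Psi_{t+1}(X')-\Psi_t(X')=\sum_i\mathbb E[1-g(s_i-1)]\ge\sum_i\mathbb E[\chi_i(1-g(s_i-1))].$$
Since $g(s-1)-g(s)\le1/H$, the two increases total at least $(1-1/H)f^*$. Hence the final vector satisfies $\Psi_M(X)\ge M(1-1/H)f^*$.

For every integer $j\ge0$,
$$M+\Phi(j-M)\le\min\{j,M+H\}\le(1+1/H)\min\{j,M\}.$$
Moreover, $\min\{1,x(R)\}=\min\{X(R),M\}/M$. The first inequality of the lemma follows because $(1-1/H)/(1+1/H)\ge1-2/H$.

**Rounding.** This part is the argument of [13]. The function
$$F(x)=\sum_i\mathbb E\Big[1-\prod_{u\in R_i}(1-x_u)\Big]$$
agrees with $f$ on integral vectors, and is convex along every direction $e_u-e_{u'}$. While two coordinates are fractional, move along their direction to the better endpoint in $[0,1]^n$. This preserves the coordinate sum, does not decrease $F$, and makes one more coordinate integral. If one fractional coordinate remains at the end, round it up.

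Since $\sum_ux_u\le\kappa$, the resulting set has $|S|\le\kappa$ and $f(S)\ge F(x)$. For $|R|=j$, the AM–GM inequality and concavity give
$$1-\prod_{u\in R}(1-x_u)\ge1-(1-x(R)/j)^j\ge\rho_j\min\{1,x(R)\}.\qquad∎$$

## Appendix C: Proof of Lemma 3

We keep the current scores in the priority queue, and undo all changes at the end. An untouched member contributes $\Pr[u\in R_i]$ to the score of $u$ in every round, which equals its contribution to the initial key. It therefore suffices to refresh the members in $I_u$ when $u$ is picked, and all touched members when a round starts.

The weight $g(X(R)-t)$ vanishes once $X(R)\ge2M$. Picked nodes have positive score, so each node is picked at most $2M$ times, and each pick refreshes at least one member.

**(a)** A touched tree is refreshed at most $2Md+M$ times. For its nodes $y$, define the polynomials
$$Q_y(\xi)=\xi^{X_y}\prod_{y'\text{ child of }y}\big(1-P_{y'y}+P_{y'y}Q_{y'}(\xi)\big).$$
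Then $Q_z(\xi)=\mathbb E\,\xi^{X(R_z)}$. Omitting the term $1-P_{y'y}$ for the edges on the path from $u$ to $z$ gives $\mathbb E[\mathbf 1\{u\in R_z\}\xi^{X(R_z)}]$ instead.

The coefficients of degree below $2M$ determine the tree's contribution to $\Gamma_t(u)$. They can be computed in time $O(dM^2)$. One refresh of all nodes of the tree thus costs $O(d^2M^2+d\log n)$.

**(b)** Keep a counter $X(R_i)$ for each touched set. It is incremented at most $2M|R_i|$ times. The weight of the set changes at most $2M$ times through increments, and at most $M$ times between rounds. Each change costs $O(|R_i|\log n)$.

**Rounding.** Process the fractional coordinates in increasing order of $|I_u|$. Pair each with the earlier coordinate that is still fractional, if there is one. The step for $u$ involves at most $2|I_u|$ terms of $F$, and the sum of $|I_u|$ over picked nodes is at most the total support size of $J$.

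In case (a), a term is evaluated in time $O(d)$ by the recursion above, with $1-x_y$ in place of $\xi^{X_y}$. In case (b), it is evaluated in constant time by storing the number of zero factors and the product of the nonzero factors. Both costs are within the stated bounds, and the final value of $F$ is $f(S)$. ∎

## Appendix D: Proof of the Performance Guarantee under MIA

We treat an update as $r$ *steps*, each of which replaces one tree by its version from Lemma 1. Let $f_s$ be the objective defined by the trees after step $s$, and let $\mathrm{OPT}_s$ be its optimum. One step changes each $f_s(S)$, and hence $\mathrm{OPT}_s$, by at most $1$.

**Jobs.** Jobs run one at a time on a separate copy of the trees and their index. A job started at step $s$ first applies the $q\ge1$ steps that this copy has not yet seen, up to step $s$. It then runs Algorithm 1 with $\kappa=k$ twice, once with $H=\lceil4/\varepsilon\rceil$ and once with $H=1$. It publishes the better set by switching a pointer. By Lemma 2 and Greedy's ratio $\rho_k$ [18], this set has value at least $(\rho_h-\varepsilon/2)\mathrm{OPT}_s$ under $f_s$.

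At most $Mk$ nodes are picked, so their joint value is at most $M\cdot\mathrm{OPT}_s$ by (1). Each touched tree contributes at least $\theta$ to this value. Hence $|J|\le M\cdot\mathrm{OPT}_s/\theta$. By Lemma 3, the job takes at most $K(q+\mathrm{OPT}_s)$ operations, for a known $K=O(d^3\varepsilon^{-8}\theta^{-1}\log n)$.

**Schedule.** Let $a=36/\varepsilon$. At each step, run the current job for $aK$ operations. When a job finishes, start the next one at the following step. This gives the claimed worst-case time.

Suppose that a job occupies $j$ steps. Then $j-1<(q+\mathrm{OPT}_s)/a$, and the next job starts at step $s+j$ with $j$ unseen steps. We claim that every job satisfies
$$q\le\mathrm{OPT}_s+1\qquad\text{and}\qquad j-1\le3\,\mathrm{OPT}_s/a.$$
The first job has $q=1$. Assume the first inequality for some job. If $j=1$, then the second inequality holds, and so does the first inequality for the next job.

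If $j\ge2$, then $2\mathrm{OPT}_s+1>a$, so $\mathrm{OPT}_s\ge2$ and $q+\mathrm{OPT}_s\le3\mathrm{OPT}_s$. This gives the second inequality. It also gives $j\le2(j-1)\le\mathrm{OPT}_s/2$. Hence $j\le\mathrm{OPT}_s-j\le\mathrm{OPT}_{s+j}$, which completes the induction.

**Quality.** Let the next job occupy $j'$ steps. If $j'\ge2$, then $\mathrm{OPT}_{s+j}\ge2$. Since $j=1$ or $j\le\mathrm{OPT}_s/2$, this implies $\mathrm{OPT}_{s+j}\le2\mathrm{OPT}_s$.

Consequently, whenever the set computed for $f_s$ is the published one, the number of steps since $s$ is at most
$$(j-1)+(j'-1)\le9\,\mathrm{OPT}_s/a=(\varepsilon/4)\,\mathrm{OPT}_s.$$
Its ratio is then at least $(\rho_h-3\varepsilon/4)/(1+\varepsilon/4)\ge\rho_h-\varepsilon$.

The last claim of Theorem 1 follows from (2), since $\frac1{2e}-\frac1{12}>\frac1{10}$. ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Lemma 4.** Use the same list $A_y$ in both graphs for every $y\notin U$. Any live path from $S\cup U$ can be shortened to start at its last node in $S\cup U$. The shortened path uses no edge entering $U$, so it is live in both graphs. The same identifiers are therefore reached in both graphs. The two sets of present nodes differ only inside $U$. ∎

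**Lemma 5.** Whether level $\gamma$ is visited depends only on the update sequence and on higher levels. Under the conditioning, its repair times and the sets $U_\gamma$ are therefore fixed. Different sketches use independent randomness, so it suffices to treat one sketch, by induction on the repairs.

Let $\mathcal G$ be the graph at the previous repair (or the empty graph), and let $\mathcal G'$ be the current graph. View the old sketch as a search in a full collection of lists $(A_y)$ drawn for $\mathcal G$. Given the record, the unstored lists are independent and have their original distributions, because the search never read them.

Form $(A'_y)$ by redrawing the lists of $U_\gamma$ according to $\mathcal G'$ and keeping all others. This is a correctly distributed collection for $\mathcal G'$, independent of the root. If the old search examines no node of $U_\gamma$, then the search in $(A'_y)$ has the same record. Otherwise, the rerun simulates that search exactly, drawing unread lists on demand. ∎

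## Appendix F: Proofs of Lemmas 6 and 7

A rebuild that stops in line 1 is optimal and costs $O(k)$. Consider any other rebuild. It has $\mathrm{OPT}\ge\min\{k,|V|\}\ge k/2$. Let $O$ be an optimal seed set.

### F.1 Good visits

Consider a visit to level $\gamma$, just after the repair, and write $N=N_\gamma$. For the analysis only, complete each sketch to a full RR set $R_i$ with root $z_i$, using fresh randomness. By Lemma 5, these are independent RR sets with uniform roots. Define
$$\hat\sigma(A)=\frac nN\big|\{i:z_i\in V,\ R_i\cap A\ne\emptyset\}\big|,\qquad \beta=\frac nN\big|\{i:|R_i|>9\Lambda\}\big|,$$
and let $\Delta=\delta\max\{\gamma,\mathrm{OPT}\}$. Call the visit *good* if:

- (G1) $|\hat\sigma(A)-\sigma(A)|\le\Delta$ whenever $|A|\le k$;
- (G2) $\beta\le k/8+\Delta$;
- (G3) each identifier is the root of at most $12L$ sketches, and every stored list has $|A_y|\le6\lambda w_y$.

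We have $\mathbb E\hat\sigma(A)=\sigma(A)$. Definition 1 and Markov's inequality give $\mathbb E\beta\le k/8$. So each count underlying (G1) and (G2) has mean at most $\mu=N\max\{\gamma,\mathrm{OPT}\}/n$, where $\mu\ge kL$. By the Chernoff bound, it deviates from its mean by more than $\delta\mu$ with probability at most $2e^{-\delta^2\mu/3}\le2e^{-k\lambda/3}$. There are at most $(n+1)^k+1$ such counts.

For (G3), recall that a sum of independent indicators reaches a value $s$ of at least six times its mean with probability at most $2^{-s}$. The relevant means are $N/n\le2L$ and $w_y-1$. Under LT the bound on lists is trivial.

For large $c$, a union bound shows that a visit is good with probability at least $1-(\varepsilon/n)^{10}$, conditionally on the higher levels.

### F.2 The estimate

Let $x$ be the fractional vector computed during the visit, and put
$$Z=\frac nN\Big(\ell+\sum_{i\text{ small},\,z_i\in V}\min\{1,x(R_i)\}\Big).$$
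By (1), $f^*\ge(1-2\delta)f(O)$. Also, $\hat\sigma(O)\le\frac nN(f(O)+\ell)$. Lemma 2 therefore gives
$$Z\ge(1-3\delta)\hat\sigma(O),\qquad \mathrm{est}\ge(1-1/e)Z\ge\hat\sigma(O)/2.\tag{3}$$

More precisely, Lemma 2 bounds $\mathrm{est}$ from below by the terms of $Z$, multiplied by $\rho_{|R_i|}$ for small sketches and by $1$ for large ones. By (2), this factor is at least $1-1/e+1/(18e\Lambda)$ when $|R_i|\le9\Lambda$. The remaining terms of $Z$ sum to at most $\beta$. Hence
$$\mathrm{est}\ge\Big(1-\frac1e\Big)Z+\frac{Z-\beta}{18e\Lambda}.\tag{4}$$

If a good visit does not end the loop, then (3) and (G1) give $\mathrm{OPT}-\Delta<4\gamma$, and so $\mathrm{OPT}\le5\gamma$. At the top level, $\mathrm{OPT}\le n\le\gamma$. Thus, if the earlier visits of a rebuild are good, the level being visited satisfies
$$\mathrm{OPT}\le10\gamma.\tag{5}$$

### F.3 Proof of Lemma 6

Consider the last visited level. If $b=0$, then $\tau\ge W$ and no sketch is large. If $b\ge1$, a large sketch has $\mathrm{vol}(R_i)>\tau$, so $B$ misses $R_i$ with probability at most $e^{-b\tau/W}=e^{-\lambda}$. With probability at least $1-n^{-3}$, all visits are therefore good and $B$ meets every large $R_i$. Assume that this happens.

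Large sketches have present roots, so
$$\mathrm{est}\le\hat\sigma(S_0)\le\sigma(S_0)+\Delta\le\mathrm{OPT}+\Delta.$$
If $\mathrm{est}\ge2\gamma$, this forces $\mathrm{OPT}\ge\gamma$. Otherwise $\gamma=k\le2\mathrm{OPT}$. In both cases, $\Delta\le2\delta\,\mathrm{OPT}$.

Now (3) and (G1) give $Z\ge(1-5\delta)\mathrm{OPT}$, and (G2) gives $\beta\le(1/4+2\delta)\mathrm{OPT}$. As $\delta\le1/30$, we get $Z-\beta\ge\mathrm{OPT}/2$. Since $36e<100$, inequality (4) yields $\mathrm{est}\ge(\alpha-5\delta)\mathrm{OPT}$. Finally,
$$\sigma(S_0)\ge\mathrm{est}-\Delta\ge(\alpha-7\delta)\mathrm{OPT}.\qquad∎$$

### F.4 Proof of Lemma 7

**Sampling.** Store the in-edges of each node in a balanced tree. Under IC, it holds subtree products of $1-P_e$. The next live edge is the first position at which the running product falls below a fresh uniform random number. Under LT, the tree holds subtree sums of $P_e$. In both cases, $A_y$ is drawn in time $O((1+|A_y|)\log n)$.

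A similar tree samples nodes in proportion to $w$. Maintaining these trees and the sets $U_\gamma$ costs $\tilde O(1)$ per update.

Under (G3), building and indexing sketch $i$ costs $\tilde O(\min\{\mathrm{vol}(R_i),\tau\})$. We charge the later removal of a record to its creation.

**Number of sketches processed.** Suppose that this visit and the earlier visits of the same rebuild are good. Split an arbitrary node set $A$ into $\lceil|A|/k\rceil$ sets of size at most $k$. By (G1) and (5), each part meets at most $11\gamma N/n=O(kL)$ sets $R_i$ with present roots. A set with an absent root is just $\{z_i\}$, so by (G3) at most $12L|A|$ of those meet $A$. Hence
$$\big|\{i:R_i\cap A\ne\emptyset\}\big|=O\big((|A|+k)L\big)\quad\text{for every }A.\tag{6}$$

A rerun agrees with the old search until it first examines a node of $U_\gamma$. So the new set $R_i$ of every repaired sketch meets $U_\gamma$. Every sketch touched by the solver meets the set of at most $Mk$ picked nodes. By (6), the set $J'$ of repaired or touched sketches has size $O((|U_\gamma|+Mk)L)$.

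**Their cost.** By Lemma 3(b), the visit costs
$$\tilde O\Big(|U_\gamma|+M+M\sum_{i\in J'}\min\{\mathrm{vol}(R_i),\tau\}\Big).$$
The sum is at most $|J'|\tau$. It is also at most $|J'|\Lambda+Y$, where $Y=\sum_{i=1}^N(\mathrm{vol}(R_i)-\Lambda)^+$. By Lemma 5 and Definition 1, $\mathbb EY\le(N/n)k\Lambda\le2kL\Lambda$.

A visit never costs more than $\tilde O(MNn^2)=\tilde O(n^3\varepsilon^{-6})$. Rebuilds with a visit that is not good therefore add only $\tilde O(1)$ to the expected cost per rebuild. Apart from this, the expected cost of a visit is
$$\tilde O\big((|U_\gamma|+k)\,M^2L\,\min\{\Lambda,\tau\}\big).$$

During $t$ updates there are at most $t/(b+1)\le t/(\delta k)$ rebuilds. At each of the $O(\log n)$ levels, the sizes $|U_\gamma|$ at the repairs sum to at most $t$. Summing over the visits proves the lemma. ∎

## Appendix G: Proof of the Performance Guarantee under IC and LT

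**Theorem 2.** Initialization creates $\sum_\gamma N_\gamma=O(nL)$ singleton sketches. The update time follows from Lemma 7, since $M=O(\varepsilon^{-2})$ and $L=\tilde O(\varepsilon^{-2})$.

Let $\sigma$ and $\mathrm{OPT}$ refer to the graph at the last rebuild, and let $\sigma'$ and $\mathrm{OPT}'$ refer to the current graph. If there has been no rebuild, or the last one stopped in line 1, then $S_0\cup U$ contains every present node and is optimal.

Otherwise $|U|\le b\le2\delta\,\mathrm{OPT}$. Lemmas 4 and 6 give
$$\sigma'(S_0\cup U)\ge\sigma(S_0)-b\ge(\alpha-9\delta)\mathrm{OPT}.$$
Let $O'$ be optimal in the current graph. Lemma 4 and (1) give
$$\mathrm{OPT}'\le\sigma(O'\cup U)+b\le(1+b/k)\mathrm{OPT}+b\le(1+3\delta)\mathrm{OPT}.$$
The ratio is therefore at least $\alpha-12\delta\ge\alpha-\varepsilon$.

For the faster variant, take $H=M=1$. Greedy's guarantee and (1) give $\mathrm{est}\ge(1-1/e)(1-2\delta)\hat\sigma(O)$. This replaces (3) and (4), and the rest of the proof is unchanged with $\alpha=1-1/e$. ∎

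**Corollary 1.** If $|R_z|>j$, then the first $j$ nodes of the reverse search have at least $j$ live in-edges in total. Let $s=1/(1-\eta)$. Given the earlier lists, each new list satisfies $\mathbb E\,s^{|A_y|}\le e^{(1-\eta)(s-1)}=e^\eta$ in both models. By Markov's inequality,
$$\Pr[|R_z|>j]\le\big((1-\eta)e^\eta\big)^j\le e^{-\eta^2j/2}.$$
Also, $\mathrm{vol}(R_z)\le2|R_z|\le2n$. For $j=\lceil2\eta^{-2}\ln(2n^2)\rceil$ and $\Lambda=2j$, the sum in Definition 1 is thus at most $1$. Apply Theorem 2 with $\varepsilon=1/(200\Lambda)$. ∎

**Corollary 2.** Use $H=1$, and generate every visited level afresh, including its roots, instead of repairing it. Each rebuild then succeeds with the stated probability given the past. Lemma 4 holds for all $U$, so the ratio is unaffected by adaptivity.

For the time, we use a comparison from [6]. A set $B'$ of $\max\{b,1\}\le k$ draws proportional to $w$ meets a set $R$ with probability at least
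$$1-e^{-\mathrm{vol}(R)/\tau}\ge\frac{\min\{\mathrm{vol}(R),\tau\}}{2\tau}.$$
Hence $\sum_{z\in V}\mathbb E\min\{\mathrm{vol}(R_z),\tau\}\le2\tau\,\mathbb E\sigma(B')\le2\tau\,\mathrm{OPT}$.

By (5), a visit has expected cost $\tilde O(nL+kL\tau)=\tilde O(\varepsilon^{-3}W)$. Visits that are not good are handled as in Appendix F.4. Dividing by $b+1\ge\delta k$ gives the claim. ∎

## Appendix H: Proof of Proposition 1

We follow Peng's reduction, and use this consequence of [17] (see also [4, Theorem 4.2]). Let $\mathcal A$ and $\mathcal B$ be collections of $N$ nonempty subsets of a universe of size $D=N^{o(1)}$, and let $t$ be a constant. Under SETH, no algorithm running in time $N^{2-\Omega(1)}$ distinguishes these two cases:

- some $A\in\mathcal A$ contains some $B\in\mathcal B$;
- $|A\cap B|<|B|/t$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

Take an integer $t>2/\alpha_0$. By copying each element $t$ times, we may assume that $|B|\ge t$ for every $B$.

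Create a node for each $A\in\mathcal A$, a node for each element, and $D+1$ initially isolated leaves per element. Add an edge from each $A$ to each of its elements. All probabilities are $1$. For each $B\in\mathcal B$ in turn, connect the elements of $B$ to their leaves, compute the exact spread of the maintained seed in time $N^{o(1)}$, and delete these edges.

If some $A$ contains $B$, then $\mathrm{OPT}\ge(D+1)|B|$. In the second case, every node has spread at most $2(D+1)|B|/t<\alpha_0(D+1)|B|$. Ratio $\alpha_0$ therefore distinguishes the two cases.

The number of updates, $n$ and $W$ are all $N^{1+o(1)}$. Update time $O(W^{1-\eta})$ would thus give expected total time $N^{2-\eta+o(1)}$, a contradiction. ∎
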